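# A Square-Root Horizon Barrier for Sequential Black-box Optimization with Low-Dimensional States

Claude

*Autonomous unpublished manuscript*

## Abstract

Lyu, Tan, Ong and Tsang cast the targeted fine-tuning of a diffusion sampler as the minimization of a sum of $K$ black-box stage scores over $d$-dimensional controls. For convex Lipschitz scores they proved an error bound of $O(d^2K^4/\sqrt T)$ after $T$ batches of rollouts. We study how far this can be improved when the scores are convex Lipschitz functions of a low-dimensional state with known time-invariant linear dynamics and a bounded optimal trajectory.

Our main result is a lower bound. For every $\delta>0$, every randomized algorithm with $N$ rollouts per iteration has worst-case error at least $K/(\Lambda T^{2+\delta})$ with probability at least $1/2$. Here $\Lambda=(\log 4KN)^{O_\delta(1)}$, and we require $d\ge\Lambda$ and $K\ge\Lambda T^{2+\delta}$. The bound holds when each score depends on only two consecutive controls, and also when all stages share one score. With polynomial batches, constant total error therefore takes nearly $\sqrt K$ iterations, even for states of polylogarithmic dimension.

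Conversely, given exact score values and unrestricted computation, a covariance-adaptive method attains error $\tilde O(\mathrm{poly}(n)K/T^2)$ for states of dimension $n$. The exponent $2$ is thus optimal.

## 1 Introduction

A diffusion sampler builds its output in $K$ steps, and the noise injected at each step can be used to steer it toward a user's score. Lyu et al. [1] abstract this task as minimizing $\sum_{k=1}^K f_k(x_1,\dots,x_k)$, where one rollout reveals all $K$ stage scores. Their algorithm, CASBO, keeps one $d\times d$ covariance matrix per stage. It has error $O(d^2K^4/\sqrt T)$ for convex Lipschitz $f_k$. They single out the Markov case, in which $f_k=F(y_k)$ for a state $y_k=Q(y_{k-1},x_k)$.

Without the Markov structure, $f_K$ can be any convex function of $Kd$ variables, and the classical lower bounds apply [2, 3]. With it, every unknown function has few variables, and all of them are observed at once. One may then hope for an iteration count that is polynomial in the state dimension and logarithmic in the horizon. Linear-quadratic control can be solved in logarithmic parallel depth [4]. For nonsmooth convex scores, about $d\log(1/\epsilon)$ subgradient queries per stage suffice on average, if they may be chosen one after another [5].

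The lower bounds known to us do not exclude this hope. Those for parallel or distributed optimization use unknown functions whose dimension is at least of the order of the number of rounds [2, 3, 6, 7]. The bound of [5] for low-dimensional summands gives only $\Omega(d\log(1/\epsilon))$ queries per stage, whatever the horizon.

In this paper we show that the hope fails, and we identify the exponent. Our contributions are as follows.

- **A lower bound.** We construct convex Lipschitz instances with known linear dynamics and dimension polylogarithmic in $KN$. Every randomized algorithm has error $\tilde\Omega(K/T^{2+\delta})$ on one of them, provided $K\ge\tilde\Omega(T^{2+\delta})$ (Theorem 4.4). To our knowledge, this is the first iteration lower bound for such problems that is polynomial in the horizon while the dimension is polylogarithmic.
- **A matching algorithm.** For known time-invariant linear dynamics, convex 1-Lipschitz scores and optimal states in the unit ball, $\tilde O(\mathrm{poly}(n)/\sqrt\epsilon)$ exact-value rollouts give error $\epsilon K$. This count does not depend on $K$ (Theorem 4.5).
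- **The limit of improvement.** With polynomial batches, any guarantee of the form $\mathrm{poly}(d)K^a/T^b$ must have $b\le2a$. The pair $(a,b)=(1,2)$ is attained on our class, up to logarithms (Corollary 4.6). The guarantee of [1] has $(a,b)=(4,\frac12)$ on a larger class.

## 2 Notation and Symbols

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball, and $\|s\|_C=\sqrt{\langle s,Cs\rangle}$ for $C\succ0$. The Euclidean distance to a set is $\operatorname{dist}$, and $F^*$ is the Fenchel conjugate of $F$.

As in [1], $x_k\in\mathbb R^d$ is the control at stage $k$ and $\bar x_k=(x_1,\dots,x_k)$. The horizon is $K$, the number of iterations is $T$, and the batch size is $N$. States lie in $\mathbb R^n$. The logarithm $\log$ is to base 2, and $\ln$ is natural.

A bit string $\sigma$ is also read as the polynomial $\sigma(\cdot)$ with those coefficients, over a finite field of characteristic 2. Two different strings of the same length $\le\ell$ agree at fewer than $\ell$ points.

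## 3 Approach

### 3.1 Markov Instances and the Query Model

We minimize
$$
\hat F(\bar x_K)=\sum_{k=1}^KF_k(y_k),\qquad y_k=Ay_{k-1}+Bx_k. \tag{1}
$$
The algorithm knows $A$, $B$ and $y_0$, but not the scores $F_k:\mathbb R^n\to\mathbb R$. A *chain instance* is the special case $y_k=(x_{k-1},x_k)$ with $x_0=0$ and $n=2d$.

A *rollout* submits $\bar x_K$ and returns the exact values $F_1(y_1),\dots,F_K(y_K)$. A *$(T,N)$-algorithm* performs $T$ adaptive iterations of $N$ simultaneous rollouts and then outputs a control sequence. It may be randomized, and its computation is unrestricted. Its *error* is $\hat F(\text{output})-\min\hat F$.

A *sweep* evaluates every $F_k$ at one freely chosen point. The $K$ points need not form a trajectory. Our lower bound allows sweeps in place of rollouts.

Conversely, $n$ rollouts implement any sweep at reachable states. By the Cayley–Hamilton theorem, any state reachable at stage $k$ can be steered to any state reachable at stage $k+n$. One rollout therefore serves all stages in one residue class modulo $n$.

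### 3.2 Construction of the Hard Instance

The instance hides a sequence of addresses $a_0,a_1,\dots,a_L$. A stage reveals $a_{t+1}$ only to a query that is correlated with $a_t$. The difficulty is to make every near-optimal solution follow the whole sequence. In a convex link of low dimension, a little mass on wrong addresses lets more mass leave the correct one. Along a plain chain of links this error grows exponentially.

To stop this growth, we route mass through many copies of each link, so that wrong mass seldom meets correct mass. A code built from earlier addresses needs only slightly more than $M$ copies per link for $M$ consecutive links. We apply it recursively with a small $M$, and the state holds only the recursion stack.

**Parameters.** Fix integers $G,\lambda,D\ge1$ and put $\ell=(G+1)\lambda$. Let $P$ be the least power of 2 with $P\ge64\ell^{G+1}$, and set
$$
M=P^G,\qquad J=P^{2G+4},\qquad L=M^D,\qquad K_0=J^D=L^{2+4/G}.
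$$

**Addresses and ports.** An *address* is a string $a\in\{0,1\}^\lambda$. Its unit vector is
$$
u_a=P^{-1/2}\sum_{r\in\mathbb F_P}e_{(r,a(r))}\in\mathbb R^{P^2}.
$$
Thus $0\le\langle u_a,u_b\rangle\le1/8$ for $a\ne b$.

A *port* is a vector $\xi=(m,p,q)\in\mathbb R\times\mathbb R^{P^2}\times\mathbb R^{P^2}$, to be read as a mass, an input and an output. Define
$$
\omega(a,a')=(1,u_a,u_{a'}),\qquad \chi(\xi)=-3m+2\|p\|+\|q\|,
$$
$$
\phi_{a,a'}(\xi)=\big(m-\langle u_{a'},q\rangle\big)-4\big(m-\langle u_a,p\rangle\big).
$$
The linear functional $\phi_{a,a'}$ has norm $\sqrt{26}$. Both $\phi_{a,a'}$ and $\chi$ vanish at $0$ and at $\omega(a,a')$. Moreover,
$$
\langle u_a,p\rangle\le\tfrac12\|p\|\quad\Longrightarrow\quad\phi_{a,a'}(\xi)\le\chi(\xi). \tag{2}
$$

**Routing labels.** A *step* is an integer $j\in\{0,\dots,M-1\}$. Write $j=\sum_{i=1}^Gj_iP^{i-1}$, and identify the digits $0,\dots,P-1$ with the elements of $\mathbb F_P$. Put $[j]_i=P^i\lfloor j/P^i\rfloor$ for $0\le i\le G$.

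For an address sequence $\mathbf b=(b_0,\dots,b_M)$, let $\sigma^{\mathbf b}_{j,i}$ be the concatenation of $b_{[j]_G},b_{[j]_{G-1}},\dots,b_{[j]_i}$. For a *seed* $r\in\mathbb F_{P^2}$, define the label
$$
c_{j,r}(\mathbf b)=\Big(\sigma^{\mathbf b}_{j,G}(j_G),\ \dots,\ \sigma^{\mathbf b}_{j,1}(j_1),\ \sigma^{\mathbf b}_{j,0}(r)\Big)\in\mathbb F_P^G\times\mathbb F_{P^2}. \tag{3}
$$
There are $J$ triples $(j,r,c)$ consisting of a step, a seed and a label.

**A public cone.** A *register* $w$ consists of one port $w[j,r,c]$ for each triple. Let $w^{\mathbf b}$ be the register with
$$
w^{\mathbf b}[j,r,c]=\begin{cases}\omega(b_j,b_{j+1}),&c=c_{j,r}(\mathbf b),\\0,&\text{otherwise.}\end{cases}
$$
Let $\mathcal C$ be the convex cone generated by the pairs $(\omega(b_0,b_M),w^{\mathbf b})$ over all sequences $\mathbf b$.

**The tree.** Let $a_0$ be the zero string, and let $a_1,\dots,a_L$ be secret addresses. Take the complete $J$-ary tree of depth $D$, with children indexed by the triples $(j,r,c)$. The root has the interval $[0,L]$. A node with interval $[t,t+M^h]$ gives its child $(j,r,c)$ the interval
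$$
[t+jM^{h-1},\ t+(j+1)M^{h-1}].
$$
For a node $v$ with interval $[t,t']$, write $\phi_v=\phi_{a_t,a_{t'}}$. The leaves, from left to right, are the stages $k=1,\dots,K_0$.

**Stage costs.** A control consists of one port and $D$ registers:
$$
x_k=(\xi_0,w_0,\dots,w_{D-1})\in\mathbb R^{d_0},\qquad d_0=(1+DJ)(1+2P^2).
$$
Register $w_i$ belongs to the ancestor of leaf $k$ at depth $i$. Let $\xi_{i+1}$ be the port of $w_i$ indexed by the child that leads to $k$. Let $\Pi_k$ project onto the registers of the common ancestors of leaves $k-1$ and $k$, with $\Pi_1=0$. With $\mathcal R=\{1\}\times\{u_{a_0}\}\times\mathbb B$, define
$$
\begin{aligned}
E_k(x_{k-1},x_k)={}&\|\Pi_k(x_k-x_{k-1})\|+\operatorname{dist}(\xi_0,\mathcal R)+\sum_{i=0}^{D-1}\operatorname{dist}\big((\xi_i,w_i),\mathcal C\big)\\
&+\max\{0,\ \chi(\xi_D),\ \phi_k(\xi_D)\}.
\end{aligned} \tag{4}
$$
Each $E_k$ is convex, nonnegative and $(D+8)$-Lipschitz. Only the term $\phi_k$ depends on the secret.

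### 3.3 A Covariance-Adaptive Update Rule

For the upper bound, compose each $F_k$ with the orthogonal projection onto the affine space of states reachable at stage $k$. This preserves convexity, the Lipschitz constant and the objective. Any sweep now costs at most $n$ rollouts. Let $V$ be the compact convex set of state trajectories with all $y_k\in\mathbb B$.

Fix a temperature $\eta\in\{1,\frac12,\frac14,\dots\}$. A *cut* for $F$ at $s^\circ\in\mathbb B$ is an affine function $\gamma$ with $\gamma\le F$ on $\mathbb B$ and $\gamma(s^\circ)\ge F(s^\circ)-\eta$. Lemma A.5 obtains one from $n+1$ values. Given $H\succ0$ and $z\in\mathbb R^n$, define for a function $\underline F$
$$
\Psi_\nu(\underline F,g)=\nu\ln\int_{\mathbb B}e^{(\langle g,s\rangle-\underline F(s))/\nu}\,ds+\tfrac12\|z-g\|_{H^{-1}}^2 .
$$
Algorithm 1 is a smoothed proximal step for one stage. It also returns a covariance matrix that describes the local shape of the score.

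> **Algorithm 1: Center$(F,H,z)$**
>
> Initialize $\underline F\equiv F(0)-1$. For $\nu=1,\frac12,\dots,\eta$, run the following phase.
>
> 1. Let $g$ minimize $\Psi_\nu(\underline F,\cdot)$, and put $\kappa=\min_{s\in\mathbb B}(\underline F(s)-\langle g,s\rangle)$.
> 2. Let $y$ and $\Sigma$ be the mean and covariance of the density proportional to $e^{(\langle g,s\rangle-\underline F(s))/\nu}$ on $\mathbb B$.
> 3. Query $F$ at the $2n$ test points $y\pm\frac1{10}\Sigma^{1/2}e_i$.
> 4. If some test point $s^\circ$ has $F(s^\circ)-\langle g,s^\circ\rangle>\kappa+10n\nu$, compute a cut $\gamma$ there, set $\underline F\leftarrow\max\{\underline F,\gamma\}$, and return to step 1. Otherwise end the phase.
>
> Return the final $(y,g,\Sigma)$.

Algorithm 2 couples the stages by a Peaceman–Rachford step [8]. Its metric is block diagonal, and block $k$ is a moving average of multiples of $\Sigma_k^{-1/2}$. The exponent $-\frac12$ balances primal and dual distances, which produces the faster rate.

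> **Algorithm 2**
>
> Set $\beta=\sqrt{\eta/(20\sqrt n)}$, $\tau=\eta/(2\beta)$, $H=I$ and $z=0$. For $i=1,\dots,1+\lceil\beta^{-1}\log(1/\eta)\rceil$:
>
> 1. Compute $(y_k,g_k,\Sigma_k)=\text{Center}(F_k,H_k,z_k)$ for all $k$ in parallel.
> 2. Set $r=y-H^{-1}g$, $\ v^i=\arg\min_{v\in V}\|v-r\|_H$, and $z'=H(2v^i-r)$.
> 3. Set $\hat H_k=\tau\Sigma_k^{-1/2}$, $\ \hat g_k=\arg\min_{h\in\mathbb B}\|h-g_k\|_{\Sigma_k}$, and $\hat z_k=\hat H_ky_k+\hat g_k$.
> 4. Update $H\leftarrow(H+\beta\hat H)/(1+\beta)$ and $z\leftarrow(z'+\beta\hat z)/(1+\beta)$.
>
> Let $\bar v$ be the average of the $v^i$ with weights proportional to $(1+\beta)^{i-1}$. Output controls that generate $\bar v$.

## 4 Convergence Analysis

We use the following normalized conditions.

**Assumption 4.1.** Every $F_k$ is convex.

**Assumption 4.2.** Every $F_k$ is 1-Lipschitz.

**Assumption 4.3.** The objective (1) has a minimizer with $\|x_k^*\|\le1$ and $\|y_k^*\|\le1$ for all $k$.

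A chain instance with these properties belongs to the class of [1, Theorem 4.4], with all Lipschitz constants equal to 1 and $\sum_k\|x_k^*\|^2\le K$.

**Theorem 4.4 (lower bound).** *For every $\delta>0$ there is a constant $C$ with the following property. Let $K,N,T$ be positive integers, put $\Lambda=(\log4KN)^C$, and suppose that*
$$
d\ge\Lambda,\qquad K\ge\Lambda T^{2+\delta}.
$$
*For every $(T,N)$-algorithm, even one that uses sweeps in place of rollouts, there is a chain instance satisfying Assumptions 4.1–4.3 on which*
$$
\text{error}\ \ge\ \frac{K}{\Lambda\,T^{2+\delta}}
$$
*with probability at least $1/2$. The same statement holds with chain instances replaced by instances of (1) that have $n\le3d$ and a single score $F_1=\dots=F_K$.*

**Theorem 4.5 (upper bound).** *Suppose that an instance of (1) satisfies Assumptions 4.1–4.3, and let $\epsilon,\zeta\in(0,1)$. Algorithm 2 can be run with*
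$$
T=O\big(n^{7/4}\epsilon^{-1/2}\log^3(2n/\epsilon)\big),\qquad N=2n^2,
$$
*so that its error is at most $\epsilon K$ with probability at least $1-\zeta$, and is always at most $2K$.*

The parameter $\zeta$ affects only the step length used for finite differences.

**Corollary 4.6.** *Let $a,b,c\ge0$. Suppose that algorithms with batch size polynomial in $d,K,T$ have expected error at most*
$$
c\,(d\log 2KT)^c\,K^a/T^b
$$
*for all $d,K,T$, on all chain instances satisfying Assumptions 4.1–4.3. Then $b\le2a$. For some $c$, the pair $(a,b)=(1,2)$ is attained with $N=1$.*

The proofs are in Appendices B and C.

**Remark.** With polynomial batches, Theorem 4.4 shows that total error below 1 requires $K^{1/2-\delta}$ iterations for all large $K$, in dimension $(\log K)^{O_\delta(1)}$. Hence no covariance adaptation rule, and no other algorithm, achieves an iteration bound polynomial in $d$, $\log K$ and the logarithm of the accuracy. By Theorem 4.5, $\tilde O(\mathrm{poly}(d)\sqrt K)$ rollouts do reach constant total error on chain instances.

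**Remark.** Knowledge of the dynamics only strengthens the lower bound. For the upper bound, it is enough that the states be observed. One zero rollout and $d$ unit impulses at the first stage then determine the map from controls to states.

## 5 Conclusion and Future Work

We have shown that a state of polylogarithmic dimension can force nearly $\sqrt K$ iterations of sequential black-box optimization, even with convex scores, known linear dynamics and polynomial batches. Among error bounds for this class that are linear in $K$ and polynomial in the dimension, the optimal exponent of $T$ is 2.

The results have limitations. The power of the logarithm in Theorem 4.4 grows as $\delta\to0$, and the theorem says nothing about constant $d$. Theorem 4.5 counts exact evaluations rather than running time, and it does not cover the nonlinear dynamics of a neural sampler. Reducing the dimension of the hard instance and handling noisy scores are natural next steps.

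## References

[1] Y. Lyu, K. Y. Tan, Y. S. Ong, I. W. Tsang. Covariance-adaptive sequential black-box optimization for diffusion targeted generation. arXiv:2406.00812, 2024.

[2] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 1994.

[3] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, A. Sidford. Complexity of highly parallel non-smooth convex optimization. *NeurIPS*, 2019.

[4] S. Särkkä, Á. F. García-Fernández. Temporal parallelization of dynamic programming and linear quadratic control. *IEEE Trans. Automatic Control*, 2023.

[5] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, G. Ye. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. arXiv:2208.03811, 2022.

[6] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

[7] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

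[8] P.-L. Lions, B. Mercier. Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numer. Anal.*, 1979.

[9] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.

[10] M. Fradelizi. Sections of convex bodies through their centroid. *Arch. Math.*, 1997.

[11] P. Kerger. Closing the oracle-complexity gap in derivative-free convex optimization: a near-quadratic lower bound from exact function values. arXiv:2607.13335, 2026.

[12] H. Zhang, C. Zhang, Z. Qi, Z. Lin. Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization. arXiv:2607.16558, 2026.

[13] N. Nisan, A. Wigderson. Rounds in communication complexity revisited. *SIAM J. Comput.*, 1993.

[14] L. J. Schulman. Coding for interactive communication. *IEEE Trans. Information Theory*, 1996.

[15] E. Balas, S. Ceria, G. Cornuéjols. A lift-and-project cutting plane algorithm for mixed 0–1 programs. *Math. Programming*, 1993.

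[16] Y. Nesterov, A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

[17] S. Bubeck, R. Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. *COLT*, 2015.

[18] B. He, X. Yuan. On the $O(1/n)$ convergence rate of the Douglas–Rachford alternating direction method. *SIAM J. Numer. Anal.*, 2012.

[19] J. Duchi, E. Hazan, Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 2011.

# Appendix

## A Technical Lemmas

Lemmas A.1–A.3 serve the lower bound, and Lemmas A.4–A.6 the upper bound.

**Lemma A.1.** *For every $p\in\mathbb R^{P^2}$, at most seven addresses satisfy $\langle u_a,p\rangle>\frac12\|p\|$.*

*Proof.* If eight addresses did, then $p\ne0$ and the sum of their vectors would have norm greater than 4. But its squared norm is at most $8+56/8=15$. ∎

Fix address sequences $\mathbf a=(a_0,\dots,a_M)$ and $\mathbf b=(b_0,\dots,b_M)$, arbitrary in the next two lemmas. Let $\theta_j$ be the fraction of seeds $r$ with $c_{j,r}(\mathbf a)=c_{j,r}(\mathbf b)$. Call step $j$ *merged* if $\sigma^{\mathbf a}_{j,0}=\sigma^{\mathbf b}_{j,0}$. An *excursion* is a maximal interval of steps that are not merged.

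**Lemma A.2.**

*(a) If step $j$ is merged, then $a_j=b_j$ and $\theta_j=1$. Step $0$ is merged if and only if $a_0=b_0$.*

*(b) If an excursion starts at $j\ge1$, then $a_j\ne b_j$.*

*(c) Every excursion $\mathcal I$ satisfies $\sum_{j\in\mathcal I}\theta_j\le1/16$.*

*Proof.* (a) The string $\sigma^{\mathbf b}_{j,0}$ ends with $b_j$ and has every $\sigma^{\mathbf b}_{j,i}$ as a prefix. For $j=0$ it consists of copies of $b_0$.

(b) For every $i$, the index $[j]_i$ equals $[j-1]_i$ or $j$. Step $j-1$ is merged, so $a_j=b_j$ would make step $j$ merged too.

(c) A *block of level $i$* is a set of $P^i$ steps on which $[j]_i$ is constant. The strings $\sigma^{\mathbf a}_{j,i}$ and $\sigma^{\mathbf b}_{j,i}$ are constant on such a block. Call the block *separated* if they differ.

We claim that a separated block of level $i$ has at most $\ell^i$ steps with
$$
\sigma^{\mathbf a}_{j,i'}(j_{i'})=\sigma^{\mathbf b}_{j,i'}(j_{i'})\quad\text{for all }1\le i'\le i.
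$$
This is clear for $i=0$. For $i\ge1$, the block has $P$ sub-blocks of level $i-1$, indexed by $j_i$. Equality at $i'=i$ holds for fewer than $\ell$ of them. Each sub-block is separated, because $\sigma_{j,i-1}$ extends $\sigma_{j,i}$. The claim follows by induction.

Every block contained in $\mathcal I$ is separated. To see this, let $i$ be its level and $j$ its first step. Then $[j]_{i'}=j$ for all $i'\le i$, so $\sigma_{j,i}$ determines $\sigma_{j,0}$. As step $j$ is not merged, the two strings $\sigma_{j,i}$ differ.

Partition $\mathcal I$ into the maximal blocks that it contains. There are at most $2P$ of each level, since at most two blocks of the next level meet $\mathcal I$ without being contained in it. Hence the first $G$ entries of (3) agree at no more than
$$
2P\sum_{i=0}^G\ell^i\le4P\ell^G
$$
steps of $\mathcal I$. At each of these steps, the last entry agrees for fewer than $\ell$ of the $P^2$ seeds. Therefore $\sum_{j\in\mathcal I}\theta_j\le4\ell^{G+1}/P\le1/16$. ∎

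The next lemma shows that $M$ links, each allowing a factor 4 of error growth, combine into one link with the same factor.

**Lemma A.3.** *For every $\mathbf a$ and every $(\xi,w)\in\mathcal C$,*
$$
\phi_{a_0,a_M}(\xi)\le\frac2{P^2}\sum_{j=0}^{M-1}\ \sum_{r\in\mathbb F_{P^2}}\phi_{a_j,a_{j+1}}\big(w[j,r,c_{j,r}(\mathbf a)]\big). \tag{5}
$$

*Proof.* Both sides are linear, so it suffices to check the generator given by a sequence $\mathbf b$. Put $\Delta_j=1-\langle u_{a_j},u_{b_j}\rangle$. This is $0$ if $a_j=b_j$ and lies in $[\frac78,1]$ otherwise. Inequality (5) becomes
$$
\Delta_M-4\Delta_0\le\sum_{j=0}^{M-1}2\theta_j(\Delta_{j+1}-4\Delta_j).
$$
By Lemma A.2(a), a merged step contributes $2\Delta_{j+1}\ge0$ to the right side. By part (c), an excursion contributes at least $-8/16=-\frac12$. By part (b), an excursion starting at $j\ge1$ is preceded by a merged step that contributes at least $\frac74$. That step and the excursion together contribute at least $\frac54$.

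There are three cases.

- If $a_0\ne b_0$, the right side is at least $-\frac12$ and the left side is at most $1-\frac72$.
- If $a_0=b_0$ and there is an excursion, the right side is at least $\frac54$ and the left side is at most $1$.
- If there is no excursion, the right side is $2\Delta_M$ and the left side is $\Delta_M$. ∎

**Lemma A.4.** *Let $\varphi$ be convex and continuous on $\mathbb B\subset\mathbb R^n$, with minimum $0$. Let $X$ have density $\pi\propto e^{-\varphi}$ on $\mathbb B$, mean $y$ and covariance $\Sigma$.*

*(a) $\mathbb E\varphi(X)\le n$.*

*(b) $\|s-y\|_{\Sigma^{-1}}\le2(\varphi(s)+n+1)$ for every $s\in\mathbb B$.*

*(c) If $\|s-y\|_{\Sigma^{-1}}\le\frac1{10}$, every closed half-space containing $s$ has probability greater than $\frac14$. In particular, $s\in\mathbb B$.*

*Proof.* (a) This is classical [10]. Extend $\varphi$ by $+\infty$ outside $\mathbb B$, and let $s_0$ be a minimizer. By convexity,
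$$
t^n\int e^{-t\varphi}=\int e^{-t\varphi(s_0+s/t)}\,ds
$$
is nondecreasing in $t>0$. Its logarithmic derivative at $t=1$ is $n-\mathbb E\varphi(X)$.

(b) Let $\vartheta=1/(\varphi(s)+n+1)$ and $X'=(1-\vartheta)X+\vartheta s$. Convexity gives $\varphi(X')\le\varphi(X)+\vartheta\varphi(s)$. The density of $X'$ is therefore at most
$$
(1-\vartheta)^{-n}e^{\vartheta\varphi(s)}\pi\le\exp\Big(\frac{n}{\varphi(s)+n}+\frac{\varphi(s)}{\varphi(s)+n}\Big)\pi=e\pi .
$$
For any $h$ with $\|h\|_\Sigma=1$,
$$
\vartheta\langle h,s-y\rangle=\mathbb E\langle h,X'-y\rangle\le\big(e\,\mathbb E\langle h,X-y\rangle^2\big)^{1/2}<2.
$$
Take the supremum over $h$.

(c) Linear images of $X$ are log-concave. A real log-concave variable exceeds its mean with probability at least $1/e$, and its density is at most 1 when its variance is 1 [9, Lemmas 5.4 and 5.5]. The half-space thus has probability at least $1/e-1/10>1/4$. A point outside $\mathbb B$ would lie in a half-space of probability 0. ∎

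**Lemma A.5.** *Let $F$ be convex and 1-Lipschitz. A cut at $s^\circ\in\mathbb B$ can be computed from $n+1$ simultaneous exact evaluations, with any prescribed positive failure probability.*

*Proof.* Draw $s'$ uniformly from the cube of half-width $\varrho=\eta/(8\sqrt n)$ centered at $s^\circ$. Almost surely $F$ is differentiable at $s'$. Put $\tilde g_i=(F(s'+\varsigma e_i)-F(s'))/\varsigma$ for a step $\varsigma>0$. With $\partial_i$ denoting the right derivative,
$$
0\le\tilde g_i-\partial_iF(s')\le\partial_iF(s'+\varsigma e_i)-\partial_iF(s').
$$
On each line parallel to $e_i$, the function $\partial_iF$ is monotone with values in $[-1,1]$. The right side therefore integrates to at most $2\varsigma$ along the line. Hence $\mathbb E\|\tilde g-\nabla F(s')\|\le n\varsigma/\varrho$.

For small enough $\varsigma$, Markov's inequality gives $\|\tilde g-\nabla F(s')\|\le\eta/8$ with the required probability. On this event set
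$$
\gamma(s)=F(s')+\langle\tilde g,s-s'\rangle-\eta/2.
$$
Since $\|s-s'\|\le3$ on $\mathbb B$, we have $\gamma\le F$ there. Since $\|s^\circ-s'\|\le\eta/8$ and $\|\tilde g\|\le9/8$, we have $\gamma(s^\circ)\ge F(s^\circ)-\eta$. ∎

**Lemma A.6.** *Let $F$ be convex and 1-Lipschitz, and suppose that all cuts are computed successfully. Algorithm 1 executes step 3 at most $O(n\log(2n)\log(2/\eta))$ times. Its output satisfies $y\in\mathbb B$ and $Hy+g=z$. For all $s\in\mathbb B$ and all $h$ with $F^*(h)<\infty$,*
$$
\frac\eta2\|y-s\|_{\Sigma^{-1}}+\frac{\|g-h\|_\Sigma}{10\sqrt n}\le\langle y-s,g-h\rangle+F(s)+F^*(h)-\langle s,h\rangle+12n\eta. \tag{6}
$$

*Proof.* The first-order condition for $g$ is $y=H^{-1}(z-g)$. Throughout the algorithm, $\underline F\le F$ on $\mathbb B$. We apply Lemma A.4 with $\varphi=(\underline F-\langle g,\cdot\rangle-\kappa)/\nu$.

*The inequality.* At termination $\nu=\eta$, and Lemma A.4(b) gives
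$$
\tfrac\eta2\|y-s\|_{\Sigma^{-1}}\le F(s)-\langle g,s\rangle-\kappa+(n+1)\eta.
$$
Every test point passes, so
$$
\langle h-g,s^\circ\rangle-F^*(h)\le F(s^\circ)-\langle g,s^\circ\rangle\le\kappa+10n\eta.
$$
Maximize over the test points and use $\|\cdot\|_\infty\ge\|\cdot\|/\sqrt n$ to get
$$
\frac{\|g-h\|_\Sigma}{10\sqrt n}\le\kappa+10n\eta+F^*(h)+\langle g-h,y\rangle.
$$
Adding the first and third displays proves (6).

*Progress from one cut.* Put $W_\nu(\underline F)=\min_g\Psi_\nu(\underline F,g)$. Then $W_\nu(\underline F)\ge W_\nu(F)$. If the test fails at $s^\circ$, then, as $\eta\le\nu$, the cut satisfies
$$
\gamma(s^\circ)-\langle g,s^\circ\rangle\ge\kappa+(8n+1)\nu.
$$
The same bound holds on a half-space containing $s^\circ$. By Lemma A.4(a), (c) and Markov's inequality, this half-space meets $\{\varphi\le8n\}$ in a set of probability at least $1/8$. On that set the cut raises $\underline F$ by at least $\nu$. The integral in $\Psi_\nu(\underline F,g)$ is thus multiplied by at most $1-(1-e^{-1})/8\le e^{-1/13}$. So $W_\nu$ falls by at least $\nu/13$.

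*The gap at the start of a phase.* In the first phase, $0\le F-\underline F\le2$ on $\mathbb B$, so $W_1(\underline F)-W_1(F)\le2$.

For a later phase $\nu$, let $g,y,\Sigma,\kappa,\varphi$ be the final objects of phase $2\nu$. Put $\Gamma=\frac12\|z-g\|^2_{H^{-1}}-\kappa$. The entropy of the density proportional to $e^{-\varphi}$ is at least $\ln\int e^{-\varphi}$, and it is at most that of a Gaussian with covariance $\Sigma$. Since $\varphi\ge0$,
$$
W_\nu(\underline F)\le\Gamma+\nu\ln\int_{\mathbb B}e^{-2\varphi}\le\Gamma+\frac\nu2\ln\det(2\pi e\Sigma).
$$
Let $Z\subset\mathbb B$ be the convex hull of the test points. It has centroid $y$ and volume $5^{-n}\det(\Sigma)^{1/2}/n!$. By convexity, $F-\langle g,\cdot\rangle\le\kappa+20n\nu$ on $Z$. For every $g'$, Jensen's inequality on $Z$ gives
$$
\nu\ln\int_{\mathbb B}e^{(\langle g',s\rangle-F(s))/\nu}ds\ge\nu\ln\operatorname{vol}Z+\langle g'-g,y\rangle-\kappa-20n\nu.
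$$
Convexity of the quadratic term gives
$$
\tfrac12\|z-g'\|^2_{H^{-1}}\ge\tfrac12\|z-g\|^2_{H^{-1}}-\langle g'-g,y\rangle.
$$
Hence $W_\nu(F)\ge\Gamma+\nu\ln\operatorname{vol}Z-20n\nu$, and
$$
W_\nu(\underline F)-W_\nu(F)\le\nu n\big(20+\tfrac12\ln(2\pi e)+\ln(5n)\big).
$$
Each of the $\log(2/\eta)$ phases therefore makes $O(n\log2n)$ cuts. ∎

## B Proof of Theorem 4.4

The proof has two parts. Theorem B.1 shows that a good solution identifies the last address. Theorem B.2 shows that fewer than $L$ iterations cannot find such a solution.

**Theorem B.1.** *Fix any secret $a_1,\dots,a_L$.*

*(a) There are controls with $\|x_k\|\le\sqrt{d_0}$ and $E_k=0$ for all $k\le K_0$.*

*(b) For arbitrary controls, let $(1,u_{a_0},q')$ be the projection onto $\mathcal R$ of the port $\xi_0$ of $x_1$. Then*
$$
1-\langle u_{a_L},q'\rangle\le58M\sum_{k=1}^{K_0}E_k.
$$

*Proof.* For an internal node $v$ with interval $[t,t+M^h]$, let $\mathbf a^v=(a_{t+jM^{h-1}})_{j=0}^M$. Call the root *active*. If $v$ is active and internal, call its $MP^2$ children $(j,r,c_{j,r}(\mathbf a^v))$ active.

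(a) Give an active internal node $v$ the register $w^{\mathbf a^v}$, and give every other internal node the zero register. Let $x_k$ consist of the port $\omega(a_0,a_L)$ and the registers of the ancestors of $k$.

The port of an active node with interval $[t,t']$ is then $\omega(a_t,a_{t'})$, and the port of any other node is $0$. Each pair $(\xi_i,w_i)$ is a generator of $\mathcal C$ or is zero. Every term of (4) vanishes. Finally, $\|x_k\|^2\le3(1+DJ)\le d_0$.

(b) For a node $v$ of depth $i$, let $k(v)$ be the first leaf below it, and let $\mathcal E_v$ be the sum of $E_k$ over all leaves below it. Let $\xi_v$ be the port $\xi_i$ at stage $k(v)$. If $v$ is internal, let $w_v$ be the register $w_i$ at that stage. We show that every active node satisfies
$$
\phi_v(\xi_v)\le52M\,\mathcal E_v. \tag{7}
$$
For a leaf, this follows from the last term of (4).

Let $v$ be active and internal. Apply Lemma A.3 with $\mathbf a^v$. The difference of the two sides of (5) is a linear functional of norm at most $\sqrt{26}(1+2M)$, and it is nonpositive on $\mathcal C$. Since $\operatorname{dist}((\xi_v,w_v),\mathcal C)\le\mathcal E_v$,
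$$
\phi_v(\xi_v)\le\frac2{P^2}\sum_{v'}\phi_{v'}(w_v[v'])+\sqrt{26}(1+2M)\mathcal E_v,
$$
where $v'$ runs over the active children of $v$.

The first term of (4) charges every change of $w_i$ between consecutive leaves below $v$. Hence $\|w_v[v']-\xi_{v'}\|\le\mathcal E_v$. Using $\sqrt{26}(1+4M)\le26M$, we obtain
$$
\phi_v(\xi_v)\le\frac2{P^2}\sum_{v'}\phi_{v'}(\xi_{v'})+26M\,\mathcal E_v.
$$
Now $2/P^2\le\frac12$ and $\sum_{v'}\mathcal E_{v'}\le\mathcal E_v$, so (7) follows by induction from the leaves.

At the root, $\phi_{a_0,a_L}(1,u_{a_0},q')=1-\langle u_{a_L},q'\rangle$. The point $(1,u_{a_0},q')$ is within distance $E_1$ of the root's port. The claim follows from (7), because $52M+\sqrt{26}\le58M$. ∎

For $K\ge K_0$, define a chain instance by repeating the $K_0$ stage costs $\lfloor K/K_0\rfloor$ times, with the same secret in every copy. The remaining stages have zero cost. The copies are not coupled, because $\Pi_1=0$.

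With $R=2\sqrt{d_0}$, normalize the costs to
$$
F_k(y)=\frac{E_k(Ry)}{R(D+8)}.
$$
If $d>d_0$, the scores ignore the additional coordinates. By Theorem B.1(a), the minimum is $0$, and it is attained with $\|x_k^*\|\le\frac12$ and $\|y_k^*\|\le1/\sqrt2$. Thus Assumptions 4.1–4.3 hold.

**Theorem B.2.** *Suppose that $T<L$, $K\ge K_0$ and $2^\lambda\ge28K^2N$. Let $a_1,\dots,a_L$ be independent and uniform. Any algorithm using $T$ iterations of $N$ sweeps has, with probability at least $1/2$,*
$$
\text{error}\ \ge\ \frac{\lfloor K/K_0\rfloor}{116\,MR(D+8)}. \tag{8}
$$

*Proof.* Condition on the algorithm's random seed. Define a simulated run as follows. In iteration $t$, answer the queries after deleting $\phi_k$ from (4) at every leaf whose interval $[t',t'+1]$ has $t'\ge t$.

The functions used in iteration $t$ depend only on $a_0,\dots,a_t$. By induction, the queries of iteration $t$ depend only on $a_0,\dots,a_{t-1}$, and the simulated output depends only on $a_0,\dots,a_T$.

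Consider a query in iteration $t$ to a leaf with $t'\ge t$. The address $a_{t'}$ is independent of this query. By (2) and Lemma A.1, the deletion changes the answer with probability at most $7\cdot2^{-\lambda}$. There are at most $KNT$ queries in all.

For each copy, let $q'$ be the vector of Theorem B.1(b) for the simulated output, multiplied by $R$ to undo the normalization before projecting. Then $\|q'\|\le1$, and $q'$ is independent of $a_L$ because $L>T$. By Lemma A.1, $\langle u_{a_L},q'\rangle>\frac12$ has probability at most $7\cdot2^{-\lambda}$.

Since $T\le K$, the probability that any of these events occurs is at most $7K(NT+1)2^{-\lambda}\le\frac12$. If none occurs, the real and simulated runs coincide. Theorem B.1(b) then shows that every copy has unnormalized cost at least $1/(116M)$, which proves (8). ∎

**Proof of Theorem 4.4 for chain instances.** Take $G=\lceil4/\delta\rceil$ and $\lambda=\lceil\log(28K^2N)\rceil$. Let $D$ be the least integer with $M^D>T$. Then $M^{D-1}\le T$, so
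$$
K_0=J\,(M^{D-1})^{2+4/G}\le J\,T^{2+\delta}.
$$
Since $T\le K$, each of $P,M,J,D,d_0,R$ is at most $(\log4KN)^{O_\delta(1)}$. As $\log4KN\ge2$, we can choose $C=C(\delta)$ so that
$$
\Lambda\ge\max\{d_0,\ 232\,JMR(D+8)\}.
$$
The hypotheses now give $d\ge d_0$ and $K\ge K_0$. Since $\lfloor K/K_0\rfloor\ge K/(2K_0)$, the right side of (8) is at least $K/(\Lambda T^{2+\delta})$. By averaging, some fixed secret yields this error with probability at least $1/2$ over the algorithm's seed.

**Proof for a single score.** We append an uncontrolled clock to the state. Let $\rho=\lceil\log K\rceil$ and
$$
o_k=\frac1{2\sqrt\rho}\Big(\cos\frac{2\pi k}{2^i},\ \sin\frac{2\pi k}{2^i}\Big)_{i=1}^{\rho}\in\mathbb R^{2\rho}.
$$
The clock evolves by a fixed rotation, and $\|o_k\|=\frac12$. For distinct $k,k'\in\{1,\dots,K\}$, write $k-k'$ as an odd multiple of $2^{i-1}$, where $i\le\rho$. The $i$-th pairs of $o_k$ and $o_{k'}$ are then opposite, so $\frac14-\langle o_k,o_{k'}\rangle\ge\frac1{2\rho}$.

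Define
$$
F(y,o)=\frac1{3\rho}\max_{1\le k\le K}\Big\{F_k(y)-4\rho\big(\tfrac14-\langle o_k,o\rangle\big)\Big\}.
$$
This function is convex and 1-Lipschitz, and $F(y,o_k)\ge F_k(y)/(3\rho)\ge0$.

Each $F_{k'}$ is at most 2 on $\mathbb B$, because it vanishes somewhere in $\mathbb B$. Hence $F(y_k^*,o_k)=0$, and $\|(y_k^*,o_k)\|\le1$. The new instance therefore satisfies Assumptions 4.1–4.3 and has minimum $0$. The error of any output is at least $1/(3\rho)$ times its error on the chain instance.

One evaluation of $F$ can be simulated by one sweep of the chain instance. So $N$ sweeps of the new instance need at most $KN$ sweeps of the old one. Apply the first part with batch size $KN$. Then enlarge $C$ to absorb this change and the factor $3\rho$, and to ensure $2\rho\le d$. ∎

## C Proof of Theorem 4.5 and Corollary 4.6

**Proof of Theorem 4.5.** Let $\eta$ be the largest power of 2 that is at most $\epsilon/(13n)$. Assume first that all cuts succeed.

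Write $\mathbf F(y)=\sum_kF_k(y_k)$ and $\mathbf F^*(h)=\sum_kF_k^*(h_k)$. Let $y^*\in V$ be optimal. Fix any $h$ with $\mathbf F^*(h)<\infty$, which implies $\|h_k\|\le1$ for all $k$. The run of the algorithm does not depend on $h$. Define
$$
\Phi(H,z)=\|z-Hy^*-h\|_{H^{-1}}^2,\qquad \mathcal L(v)=\langle v,h\rangle-\mathbf F^*(h)-\mathbf F(y^*).
$$
The function $\Phi$ is jointly convex, since it is the supremum over $s$ of the affine functions $2\langle z-Hy^*-h,s\rangle-\langle s,Hs\rangle$.

Consider one pass of Algorithm 2, and put
$$
U=\sum_{k=1}^K\Big(\frac\eta2\|y_k-y_k^*\|_{\Sigma_k^{-1}}+\frac{\|g_k-h_k\|_{\Sigma_k}}{10\sqrt n}\Big).
$$

*The splitting step.* Let $v=v^i$ and $\psi=H(r-v)$. Optimality of the projection gives $\langle\psi,v-y^*\rangle\ge0$. We also have
$$
z=Hy+g,\qquad Hy-g=Hv+\psi,\qquad z'=Hv-\psi.
$$
Expanding the squares twice gives
$$
\begin{aligned}
\Phi(H,z)&=\|H(y-y^*)-(g-h)\|_{H^{-1}}^2+4\langle y-y^*,g-h\rangle\\
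&=\|H(v-y^*)+(\psi+h)\|_{H^{-1}}^2+4\langle y-y^*,g-h\rangle\\
&=\Phi(H,z')+4\langle v-y^*,\psi+h\rangle+4\langle y-y^*,g-h\rangle.
\end{aligned}
$$
Sum (6) over the stages with $s=y_k^*$, and insert the result. This yields
$$
\Phi(H,z)\ge\Phi(H,z')+4U+4\mathcal L(v)-48nK\eta. \tag{9}
$$

*The metric update.* By the Cauchy–Schwarz inequality, $\|s\|^2_{C^{1/2}}\le\|s\|\,\|s\|_C$ for $C\succ0$. We have $\|y_k-y_k^*\|\le2$ and $\|\hat g_k-h_k\|\le2$. Projection is nonexpansive, so $\|\hat g_k-h_k\|_{\Sigma_k}\le\|g_k-h_k\|_{\Sigma_k}$. Therefore
$$
\begin{aligned}
\Phi(\hat H,\hat z)&\le2\sum_k\Big(\tau\|y_k-y_k^*\|^2_{\Sigma_k^{-1/2}}+\tau^{-1}\|\hat g_k-h_k\|^2_{\Sigma_k^{1/2}}\Big)\\
&\le4\sum_k\Big(\tau\|y_k-y_k^*\|_{\Sigma_k^{-1}}+\tau^{-1}\|g_k-h_k\|_{\Sigma_k}\Big)=\frac{4U}{\beta}.
\end{aligned} \tag{10}
$$
The last equality uses $\beta\tau=\eta/2$ and $\beta/\tau=1/(10\sqrt n)$.

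*Telescoping.* Let $\Phi_i$ be the value of $\Phi$ at the start of pass $i$. Joint convexity, (9) and (10) give
$$
(1+\beta)\Phi_{i+1}\le\Phi_i-4\mathcal L(v^i)+48nK\eta.
$$
Multiply by $(1+\beta)^{i-1}$ and sum over $i$. We have $\Phi_1=\|y^*+h\|^2\le4K$. The last weight is at least $1/\eta$, because $(1+\beta)^{1/\beta}\ge2$. Since $\mathcal L$ is affine,
$$
\mathcal L(\bar v)\le12nK\eta+K\eta\le\epsilon K.
$$
This holds for every admissible $h$. Choosing $h_k\in\partial F_k(\bar v_k)$ gives $\mathbf F(\bar v)-\mathbf F(y^*)\le\epsilon K$.

*Counting queries.* There are $O(n^{3/4}\epsilon^{-1/2}\log(2n/\epsilon))$ passes. By Lemmas A.5 and A.6, each pass takes $O(n\log^2(2n/\epsilon))$ iterations of at most $2n$ sweeps. Each sweep costs at most $n$ rollouts. This gives the stated $T$ and $N$.

Give each cut failure probability at most $\zeta/(KT)$. If a failed cut makes the algorithm exceed its budget, stop and output any trajectory in $V$. Every trajectory in $V$ has error at most $2K$. ∎

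**Proof of Corollary 4.6.** Fix $\delta>0$ and let $C$ be as in Theorem 4.4. Take $K=\lceil T^{2+2\delta}\rceil$ and $d=\lceil(\log T)^{C+1}\rceil$. The batch size is polynomial in $T$, so the hypotheses of the theorem hold for large $T$. Some instance then has expected error at least $1/2$. The assumed guarantee is $T^{a(2+2\delta)-b+o(1)}$, so $b\le a(2+2\delta)$. Let $\delta\to0$.

For the second claim, put $\epsilon=(n\log2T)^{c'}/T^2$ with $n=2d$ and a large absolute constant $c'$. If $\epsilon\ge1$, output any trajectory in $V$. Otherwise apply Theorem 4.5 with $\zeta=\epsilon$ and perform its rollouts one at a time. Their number is $O(n^{15/4}\epsilon^{-1/2}\log^3(2n/\epsilon))$, which is at most $T$ when $c'$ is large enough. In both cases the expected error is at most $3\epsilon K$. ∎

## D Related Background

### D.1 Lower bounds for convex optimization

Nemirovski [2] and Bubeck et al. [3] bound the number of parallel rounds needed for one high-dimensional function. Arjevani and Shamir [6] and Woodworth and Srebro [7] prove $1/T$ barriers for sums of high-dimensional nonsmooth functions. Recent work [11, 12] gives near-optimal lower bounds on the number of exact values needed for a single function. At inverse-polynomial accuracy, these bounds are polynomial in the dimension of the unknown functions, up to logarithms. Theorem 4.4 forces $\exp(d^{\Omega(1)})$ iterations with unknown functions of $2d$ variables.

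The construction borrows several ideas. Masking a hidden linear term, and comparing with a truncated oracle, follow [2, 3, 7]. The address sequence is a form of pointer chasing [13]. The labels (3) use Reed–Solomon codes at several time scales, in the spirit of tree codes [14]. Splitting a cone recursively by a discrete label resembles lift-and-project [15]. The steps specific to this paper are the excursion bound of Lemma A.2, the inequality of Lemma A.3 that reproduces itself under recursion, and the layout of that recursion along a chain.

### D.2 Decomposable and variable-metric methods

The closest algorithmic work is that of Dong et al. [5]. They minimize a sum of functions of $d_i$ variables with $\tilde O(\sum_id_i)$ subgradient calls in total, chosen sequentially. Theorem 4.4 shows that such calls cannot in general be arranged into polylogarithmically many rounds, even along a chain of polylogarithmic dimension.

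Algorithm 1 adapts their idea of refining an outer model by cuts near the mean of an exponential distribution. That idea rests on the entropic barrier [17].

Given a barrier oracle for each stage, interior-point methods [16] take $\tilde O(\sqrt{Kn})$ steps, which is the horizon dependence that appears in our lower bound. For chain instances, cutting the horizon into blocks and applying such a method is another route to the exponent 2. Theorem 4.5 gives a direct proof from values alone, for all dynamics of the form (1). Splitting methods with a fixed metric have the standard rate $1/T$ [8, 18]. The square root in the metric of Algorithm 2 is reminiscent of full-matrix AdaGrad [19].
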